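# Nearly Root-N Seller-Side Experiments under Known Lipschitz Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacing algorithms let a seller's past consumption change its future rank. Zhu, Cai, Zheng and Si (2024) showed that this feedback biases seller-side experiments, including counterfactual interleaving, and asked how such experiments should be run. We give a minimax answer for a fluid marketplace with known traffic and algorithms, Lipschitz pacing and recommendation probabilities, and a fixed bound $\kappa$ on each seller's feedback load. Seller responses are unknown and arbitrary. Each of the $N$ sellers receives one version at time zero, and the platform may force finitely many impressions. We introduce a *priority design* that estimates the global treatment effect with error $N^{-1/2+o(1)}$ on every competition network. In the worst case, independent assignment and cluster randomization over a fixed partition have error at least of order $(\log N)^{-4}$ at a constant load, whatever estimator is used. We also show that the minimax error over all designs is $N^{-1/2}\exp(\Theta(\sqrt{\kappa\log N}))$, so the priority design is optimal up to the constant in the exponent.

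## 1 Introduction

Many changes to a two-sided platform must be tested on sellers. A new storefront or advertisement format is given to a seller for the whole experiment, so each seller reveals its performance under only one version. The platform wants the global treatment effect (GTE), which compares launching the change for all sellers with launching it for none.

Sellers compete for impressions, so a direct comparison of two groups can be misleading. Counterfactual interleaving (Ha-Thuc et al., 2020; Nandy et al., 2021) ranks each experimental seller as though all sellers shared its version. Zhu et al. (2024) proved that this is unbiased without feedback, and showed that it fails under pacing. The reason is that a competitor's score depends on its consumption so far, and that consumption was accumulated in the experiment, not in either global regime. They determined the sign of the bias under monotonicity assumptions, documented the problem at Tencent, and left optimal experimentation under feedback as an open direction.

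The obstacle is recursive. To know a seller's state under global treatment, one needs the earlier states of its competitors under global treatment, and then those of their competitors. This can involve every seller. The same sellers are needed for global control, and none of them can be in both groups.

We show that this conflict can be resolved at almost no cost in the rate. Our model is a fluid version of the pipeline of Zhu et al. The traffic law and the algorithms are known, while the sellers' responses are arbitrary. Pacing and recommendation probabilities are Lipschitz, and a parameter $\kappa$ bounds each seller's traffic, weighted by the strength of the feedback. Assignments are fixed at time zero. Our contributions are as follows.

1. We construct a design and an estimator with root mean squared error at most $N^{-1/2}\exp(13\sqrt{\kappa\log N})$, for fixed $\kappa$ and large $N$ (Theorem 1). The design forces at most $N$ impressions in expectation. It needs no bound on the number of a seller's competitors, no stationarity, no monotonicity and no similarity between sellers.
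2. We prove that every design has worst-case error at least $N^{-1/2}\exp(\sqrt{\kappa\log N}/300)$ in the same regime (Theorem 2). This holds for damping pacing rules, even if the platform learns everything about every seller under its assigned version.
3. We prove that better estimators cannot rescue the standard designs. At a constant load, independent assignment, cluster randomization over a fixed partition, and all designs that ignore the competition network have worst-case error at least of order $(\log N)^{-4}$ (Theorem 3).

Some bound on the feedback is necessary. Once $\kappa\ge64\log N$, no design is uniformly consistent (Proposition 1).

Section 2 discusses earlier work, and Section 3 describes the experiments that we allow. Section 4 gives the model, the design and the results. Section 5 concludes. The proofs are in Appendix A.

## 2 Related Literature

### 2.1 Interference in Experiments

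Basse et al. (2016) studied the bias that budgets cause in auction experiments. Liu et al. (2021) proposed the budget-split design, and Liao and Kroer (2023) developed inference for it in pacing equilibria. Budget splitting runs each seller under both versions, which our setting excludes.

Several papers exploit the structure of a marketplace. Johari et al. (2022) use a mean-field model, and Bright et al. (2025) use the shadow prices of a matching program. The closest positive result is that of Munro (2025), who estimates the GTE at the root-$N$ rate by rerunning a known mechanism on reweighted data. His participants are independent draws from a population and interact through a fixed number of cutoffs. Here the sellers form a fixed population with $N$ interacting state paths.

For network experiments, Ugander et al. (2013) introduced graph cluster randomization, and Ugander and Yin (2023) randomized the partition itself. Kandiros et al. (2024) resolve incompatible exposure requests by an importance ordering, and our priority rule is indebted to that idea. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory over designs and estimators. Under arbitrary neighborhood interference, the former bound the mean squared error for the GTE by a constant times $\lambda/N$, where $\lambda$ is the top eigenvalue of the two-hop graph. Feedback can make every seller affect every other, and this bound then gives no consistency. We use knowledge of the mechanism in place of a neighborhood restriction.

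### 2.2 Multilevel Estimation

Our estimator adapts the multilevel Picard method of E et al. (2019), particularly its version for differential equations with expectations (Beck et al., 2021). That method builds on multilevel Monte Carlo (Giles, 2008). Random levels appear in Rhee and Glynn (2015), and repeatedly nested expectations in Syed and Wang (2023).

In this literature any input may be sampled, and the goal is to use few samples. An experiment has a different constraint: observing a seller under one version makes the other version unobservable. Our upper bound must run two recursions on disjoint sets of sellers. Our lower bounds must hold with no limit on the number of observations.

The lower bounds use moment-matched priors, as in Cai and Low (2011), and information decay on trees, in the spirit of Evans et al. (2000). Hiding a bit in a parity is a standard device in secret sharing; see Bogdanov et al. (2016).

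## 3 Seller-Side Experiments

**Designs.** A design randomly divides the sellers into a treatment group $\mathcal T$, a control group $\mathcal C$ and an other group. The division is made at time zero and never changes. It may depend on the traffic law and the algorithms, but not on the unknown responses. Naive seller-side experiments and counterfactual interleaving, as modeled by Zhu et al., assign sellers independently.

**Observations.** When a seller is shown on a request, the platform observes its response under its assigned version. Our design forces finitely many such impressions, on request types sampled in advance from the traffic law. We call them *probes*. All other traffic may be served in any way.

For lower bounds we grant the platform much more. We count the other group as control and reveal each seller's entire response function under its assigned version. The logs of any serving rule, including interleaving, can be simulated from this information.

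## 4 Optimal Seller-Side Experiments under Feedback Loops

### 4.1 Recommendation System Pipeline

There are $N$ sellers and a time horizon $[0,H]$. Traffic is a finite measure $\nu$ on a standard Borel space of request types. A request $q$ has a time $t_q$ and a nonempty candidate set $J_q\subseteq\{1,\dots,N\}$. Let $\nu_i$ be the restriction of $\nu$ to requests with $i\in J_q$. All functions below are measurable, and $\log$ is the natural logarithm.

For each arm $E\in\{T,C\}$ there are four ingredients.

- The *response* $e_i^E(q)\in[0,1]$ is the metric that seller $i$ earns if shown on $q$.
- The *pacing rule* $\Psi_i^E(s,q)\in[0,1]$ is the seller's score in state $s$. It absorbs predicted scores, budgets and spending targets.
- The *recommendation probability* $I_i^E(q,r)\in[0,1]$ depends on the scores $r\in[0,1]^{J_q}$.
- The *state increment* is $\Gamma_i^E(q,r,e)\in[-1,1]$. The leading case is $\Gamma_i=I_ie$.

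When every seller has version $E$, the system follows

$$
r_j^{GE}(q)=\Psi_j^E\big(S_j^{GE}(t_q),q\big),\qquad
S_i^{GE}(t)=\int_{t_q<t}\Gamma_i^E\big(q,r^{GE}(q),e_i^E(q)\big)\,\nu_i(dq). \tag{1}
$$

The estimand is

$$
\mathrm{GTE}=Y^T-Y^C,\qquad
Y^E=\frac1N\sum_{i=1}^N\int I_i^E\big(q,r^{GE}(q)\big)\,e_i^E(q)\,\nu_i(dq). \tag{2}
$$

The *marketplace* $(\nu,\Psi,I,\Gamma)$ is known. The responses are unknown and otherwise unrestricted. The treatment may change item performance, the algorithms, or both.

**Assumption 1 (load $\kappa>0$).** The following hold in both arms.

1. Each $\Psi_i^E(s,q)$ is 1-Lipschitz in $s$.
2. For each $q$ there is $L_q\ge1$ such that the maps $r\mapsto(I_i^E(q,r))_{i\in J_q}$ and $r\mapsto(\Gamma_i^E(q,r,e_i))_{i\in J_q}$ are $L_q$-Lipschitz in the Euclidean norm, for all $e\in[0,1]^{J_q}$.
3. For every seller $i$ and all $0\le s\le t\le H$,
$$\int_{s\le t_q\le t}\max\{|J_q|,L_q^2\}\,\nu_i(dq)\le\kappa\,\frac{t-s}{H}.$$

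Part 1 is a normalization. A steeper rule is brought to this form by rescaling $S$ and $\nu$, which multiplies the load and the metric by the slope. Under Assumption 1, equation (1) has a unique solution by Picard iteration. Here are three examples with $\Gamma_i=I_ie$.

**Highest noisy score.** The candidate with the highest score wins if it beats a reserve, as in Zhu et al., but the scores carry independent noise with densities at most $b$. The absolute row and column sums of the Jacobian of $I$ are at most $2b$. Hence we may take $L_q=\max\{1,2b\}$.

**Throttling.** A request is an ordered list of $n$ sellers, possibly with repeats. Each entry $j$ passes independently with probability $r_j$, and the first entry to pass is shown. By coupling, the winner's law changes in total variation by at most $n\|r-r'\|_\infty$. Hence we may take $L_q^2=2n^2$.

**Logit choice among all sellers.** Seller $i$ is shown with probability $p_ir_i/(p_0+\sum_jp_jr_j)$, where $(p_0,\dots,p_N)$ is a request-specific probability vector with $p_0>0$. This is throttling on a random list, obtained by sampling from $p$ until the first $0$. The request contributes at most $2\,\mathbb E[n^3]\,p_i/(1-p_0)\le12p_i/p_0^3$ to the integral in part 3. Thus all $N$ sellers can compete with each other at a bounded load.

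### 4.2 The Priority Design

The design estimates counterfactual states at several levels of accuracy. A level-$\ell$ estimate aims at mean squared error about $2^{-\ell}$. Each arm needs many rough estimates and few accurate ones. A seller wanted by both arms goes to the arm that wants the more accurate estimate.

Choose a budget $m\in[1,N]$ and an integer $K\ge\max\{1,\log_2m\}$. Put

$$\Lambda=\exp\big(6\kappa+10\sqrt{\kappa K}\big),\qquad \mu=m/\Lambda .$$

**Step 1: plan.** For each arm, independently, grow a random forest of probes and nodes. A probe $(i,q,\ell)$ is a planned impression of seller $i$ on request $q$, at level $\ell\ge1$. A node $(j,q,n)$ stands for an estimate of seller $j$'s score on $q$, at level $n\ge0$.

- The roots are probes. For each $i$ and $1\le\ell\le K$, the requests of the roots $(i,q,\ell)$ form a Poisson process with intensity $\mu2^{-\ell}\nu_i/N$.
- A probe $(i,q,\ell)$ has two child nodes, $(j,q,\ell)$ and $(j,q,\ell-1)$, for each $j\in J_q$.
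- A node $(j,q,n)$ has child probes $(j,q',\ell)$ for each $1\le\ell<n$. Their requests form a Poisson process with intensity $2^{n-\ell}\,\mathbb I\{t_{q'}<t_q\}\,\nu_j(dq')$.

All these Poisson processes are independent, even for nodes with equal labels. Levels decrease every two generations, so the forests are finite.

**Step 2: assign.** Let $\pi^E(j)$ be the highest level of a node of seller $j$ in forest $E$, or $0$ if there is none. Put $j$ in $\mathcal T$ if $\pi^T(j)>\pi^C(j)$, in $\mathcal C$ if $\pi^C(j)>\pi^T(j)$, and in the other group otherwise.

In the treatment forest, define the availability indicator

$$A_\ell(j)=\mathbb I\{\ell>\pi^C(j)\}.$$

Define it symmetrically in the control forest. Note that $A_0=0$ and $A_{\ell-1}\le A_\ell$.

**Step 3: run.** Carry out each probe $(i,q,\ell)$ that has $A_\ell(i)=1$. Such a probe has a child node of seller $i$ at level $\ell$, so $i$ belongs to the arm that planned it.

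**Step 4: estimate.** Evaluate each forest from the leaves to the roots, using that arm's algorithms. Write $\Gamma_i(q,r)=\Gamma_i^E(q,r,e_i^E(q))$ and $O_i(q,r)=I_i^E(q,r)e_i^E(q)$.

For a probe $(i,q,\ell)$, let $\tilde r^{\,\ell}$ and $\tilde r^{\,\ell-1}$ be the vectors of values of its children at the two levels. For $F\in\{\Gamma,O\}$, put

$$\Delta^F=A_\ell(i)F_i(q,\tilde r^{\,\ell})-A_{\ell-1}(i)F_i(q,\tilde r^{\,\ell-1}). \tag{3}$$

This uses only observed responses. The value of a node $(j,q,n)$ is

$$A_n(j)\,\Psi_j^E(\tilde S,q),\qquad\text{where}\qquad \tilde S=\sum_{\text{child probes }(j,q',\ell)}2^{\ell-n}\Delta^\Gamma. \tag{4}$$

Finally,

$$\widehat Y^E=\sum_{\text{roots }(i,q,\ell)}\frac{2^\ell}{\mu}\,\Delta^O,\qquad \widehat{\mathrm{GTE}}=\widehat Y^T-\widehat Y^C .$$

**Theorem 1.** *Suppose Assumption 1 holds. Under the priority design, the expected size of each of $\mathcal T$ and $\mathcal C$ is at most $m/2$, and so is the expected number of probes in each arm. For all responses,*

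$$
\Big(\mathbb E\big[(\widehat{\mathrm{GTE}}-\mathrm{GTE})^2\big]\Big)^{1/2}\le\frac{5\Lambda}{\sqrt m},
\qquad
\big|\mathbb E[\widehat{\mathrm{GTE}}]-\mathrm{GTE}\big|\le\sqrt{2^{1-K}\Lambda}.
$$

For example, take $m=N/5$, so that each group holds at most 10% of the sellers in expectation. With $K=\lceil3\log_2N\rceil$ and $\kappa=o(\log N)$, the error is at most $N^{-1/2+o(1)}$ and the bias is at most $N^{-3/2+o(1)}$.

The idea behind the theorem is as follows. In expectation, the opposite arm claims at most a fraction $2^{-\ell}$ of the sellers at level $\ell$ or above. Losing those sellers adds mean squared error of order $2^{-\ell}$, which is what level $\ell$ can tolerate. The bias from these losses does not accumulate, because availability is part of the telescoping difference (3). Each level corrects the conflicts of the level below it.

**Remark 1.** Steps 1 and 2 read only the time and the candidate set of each request. The remaining components, such as the user and the randomness of a click, can be drawn by live traffic when the probe is carried out.

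### 4.3 A Lower Bound for All Designs

Our lower bounds use a small class of marketplaces. Call a marketplace *simple* if:

- it uses throttling with lists of length at most two, and $\Gamma_i=I_ie$;
- each seller is a candidate at rate at most $2$ per unit of time;
- both arms use the same pacing rules, which are 1-Lipschitz and non-increasing in the state.

A simple marketplace satisfies Assumption 1 with $\kappa=16H$. Its pacing is damping in the sense of Zhu et al.

The *worst-case error* of a design and an estimator is the supremum of $\mathbb E|\widehat{\mathrm{GTE}}-\mathrm{GTE}|$ over responses with $e^T\ge e^C$. The lower bounds therefore hold even for uniformly beneficial treatments.

**Theorem 2.** *Fix $\kappa>0$. For all sufficiently large $N$ there is a simple marketplace with load $\kappa$ in which every design and estimator have worst-case error at least*

$$N^{-1/2}\exp\Big(\tfrac1{300}\sqrt{\kappa\log N}\Big).$$

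Define the minimax error

$$\mathcal R(N,\kappa)=\sup_{\text{marketplaces of load }\kappa}\ \inf_{\text{design, estimator}}\ \sup_{e}\ \Big(\mathbb E\big[(\widehat{\mathrm{GTE}}-\mathrm{GTE})^2\big]\Big)^{1/2}.$$

Taking $m=N$ and $K=\lceil\log_2N\rceil$ in Theorem 1 gives the following.

**Corollary 1.** *For fixed $\kappa>0$ and all sufficiently large $N$,*

$$\exp\Big(\tfrac1{300}\sqrt{\kappa\log N}\Big)\le\sqrt N\,\mathcal R(N,\kappa)\le\exp\Big(13\sqrt{\kappa\log N}\Big).$$

Without feedback, the counterfactual interleaving estimator is an unbiased average of independent bounded terms, so its error is $O(N^{-1/2})$. The worst-case price of feedback is therefore larger than every power of $\log N$ and smaller than every power of $N$.

### 4.4 Standard Designs and Strong Feedback

A *cluster design* fixes a partition of the sellers and assigns its clusters independently, with arbitrary probabilities. The partition may be tailored to the marketplace. Independent assignment is the case of singleton clusters. A design is *oblivious* if its assignment law is the same for all marketplaces with $N$ sellers. Its assignments may be dependent in any way.

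**Theorem 3.** *There is an absolute constant $c>0$ such that, for all sufficiently large $N$, there is a simple marketplace with load $48$ and clipped linear pacing rules that has the following properties.*

1. *Every cluster design, with any estimator, has worst-case error at least $c(\log N)^{-4}$.*
2. *Every oblivious design, with any estimator, has worst-case error at least $c(\log N)^{-4}$ after some relabeling of the sellers.*

*In both parts the estimator may use full knowledge of the marketplace.*

Part 2 shows that using the competition network at the design stage is necessary for any polynomial worst-case rate. Table 1 collects the results.

**Table 1.** Error in the least favorable marketplace, for fixed $\kappa\ge48$ and large $N$.

| Design | Error |
|---|---|
| Naive design or counterfactual interleaving, any estimator | $\ge c(\log N)^{-4}$ |
| Cluster design or oblivious design, any estimator | $\ge c(\log N)^{-4}$ |
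| Priority design | $\le N^{-1/2}\exp(13\sqrt{\kappa\log N})$ |
| Any design, any estimator | $\ge N^{-1/2}\exp(\sqrt{\kappa\log N}/300)$ |

Theorem 1 still gives a polynomial rate when $\kappa\le(\log N)/1000$. The order $\log N$ cannot be improved.

**Proposition 1.** *If $N\ge3$ and $\kappa\ge64\log N$, there is a simple marketplace with load $\kappa$ in which every design and estimator have worst-case error at least $\kappa/128$.*

Since $|\mathrm{GTE}|\le\kappa$, no experiment then improves on the estimate $0$ by more than a constant factor. Dividing traffic and states by $H$ in this example, with $\kappa=64\log N$, gives metrics in $[0,1]$, pacing slopes $4\log N$ and error at least $1/8$. Damping alone therefore cannot replace a bound on steepness.

## 5 Conclusion

Under known Lipschitz feedback with bounded load, one seller-side experiment can estimate the GTE at nearly the root-$N$ rate on any competition network. The gain comes from the assignment. Sellers are sampled along chains of competition, and each contested seller goes to the arm that needs it at the higher accuracy.

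The results have limits. They concern rates in a fluid model, the constants in Theorem 1 are large, and we have not evaluated the design empirically. The upper bound does not cover noiseless threshold ranking. The lower bounds concern treatments that may change responses, and do not apply when $e^T=e^C$ is known. Theorem 2 uses pacing rules with kinks at many scales, so smooth rules might permit a smaller subpolynomial factor. Smooth rules, sequential enrollment and errors in the traffic forecast are natural next questions.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Rescale time so that $H=\kappa$. For every seller $i$ and every function $\omega\ge0$, Assumption 1 then gives

$$\int\max\{|J_q|,L_q^2\}\,\omega(t_q)\,\nu_i(dq)\le\int_0^\kappa\omega(s)\,ds. \tag{5}$$

Put $\gamma=6+\sqrt{24K/\kappa}$ and $z=1+24/\gamma\le5$. Then

$$z^Ke^{\gamma\kappa}\le e^{24K/\gamma+\gamma\kappa}\le\Lambda,\qquad \sum_{\ell=0}^{n-1}z^\ell\le\frac{\gamma z^n}{24}. \tag{6}$$

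**Step 1: few sellers have high priority.** Give each level-$n$ node weight $2^n$. We claim that the subtree of a node $(j,q,n)$ with $t_q=t$ has expected weight at most $2(2z)^ne^{\gamma t}$.

This is clear for $n=0$. Suppose it holds below level $n$. A probe $(j,q',\ell)$ with $\ell<n$ then has expected weight at most $3|J_{q'}|(2z)^\ell e^{\gamma t_{q'}}$ beneath it. By (5) and (6), the expected weight of the node's subtree is at most

$$2^n+\sum_{\ell=1}^{n-1}2^{n-\ell}\,\frac{3(2z)^\ell e^{\gamma t}}{\gamma}\le2^n+\frac{(2z)^ne^{\gamma t}}8 .$$

This proves the claim. In the same way, a whole forest has expected weight at most

$$\sum_{\ell=1}^K\mu2^{-\ell}\,\frac{3(2z)^\ell e^{\gamma\kappa}}{\gamma}\le\frac{\mu z\Lambda}{8}\le m .$$

Each probe, and each seller assigned to the arm, has its own node of weight at least $2$. This proves the size bounds. It also gives, for $\ell\ge1$,

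$$\frac1N\sum_j\mathbb P\big(\pi^E(j)\ge\ell\big)\le\frac{2^{-\ell}m}{N}\le2^{-\ell}. \tag{7}$$

**Step 2: the error of one probe.** Consider the treatment forest and omit the arm from the notation. The control forest is symmetric. Let $\mathcal G$ be the $\sigma$-field generated by the control forest.

Given $\mathcal G$, the indicators $A_\ell(j)$ are constants, and the treatment forest has its original law. Hence the conditional law of $\tilde S$ at a node $(j,q,n)$ depends only on $(j,t_q,n)$, and not on the node's position in the forest. Write $\tilde S_n(j,t)$ for a variable with this conditional law. Let $S_j$ and $r(q)$ be the true states and scores in (1). Define

$$u_\ell(j,t)=\mathbb E\Big[A_\ell(j)\big(\tilde S_\ell(j,t)-S_j(t)\big)^2+2\big(1-A_\ell(j)\big)\Big],\qquad \bar u_\ell(t)=\frac1N\sum_ju_\ell(j,t).$$

Fix $F\in\{\Gamma,O\}$. Put $F_i^\ell(q)=A_\ell(i)F_i(q,\tilde r^{\,\ell})$ and $F_i^*(q)=F_i(q,r(q))$, so that $F_i^0=0$. The conditional law of $\tilde r^{\,\ell}$ depends on $q$ and $\ell$ but not on $i$. We may therefore use one copy for all $i\in J_q$ when taking expectations. Assumption 1 gives

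$$\sum_{i\in J_q}(F_i^\ell-F_i^*)^2\le L_q^2\sum_{j\in J_q}(\tilde r_j^{\,\ell}-r_j)^2+\sum_{i\in J_q}\big(1-A_\ell(i)\big)$$

and

$$(\tilde r_j^{\,\ell}-r_j)^2\le A_\ell(j)\big(\tilde S_\ell(j,t_q)-S_j(t_q)\big)^2+1-A_\ell(j).$$

Since $L_q\ge1$, it follows that $\sum_{i\in J_q}\mathbb E(F_i^\ell-F_i^*)^2\le L_q^2\sum_{j\in J_q}u_\ell(j,t_q)$. Integrating over $q$ and using (5), we obtain for every $\omega\ge0$

$$\frac1N\sum_i\int\omega(t_q)\,\mathbb E(F_i^\ell-F_i^*)^2\,d\nu_i\le\int_0^\kappa\omega(s)\,\bar u_\ell(s)\,ds. \tag{8}$$

**Step 3: induction on the level.** We prove that, for $0\le\ell\le K$,

$$\bar u_\ell(t)\le\phi_\ell(t):=4(z/2)^\ell e^{\gamma t}. \tag{9}$$

It holds for $\ell=0$ because $\bar u_0=2$. We first record two consequences of (9), noting that $\phi_{\ell-1}\le2\phi_\ell$.

If (9) holds at levels $\ell$ and $\ell-1$, then (8) gives

$$\frac1N\sum_i\int_{t_q<t}\mathbb E(F_i^\ell-F_i^{\ell-1})^2\,d\nu_i\le2\int_0^t(\phi_\ell+\phi_{\ell-1})\le\frac{6\phi_\ell(t)}{\gamma}. \tag{10}$$

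Next, (5) gives $\int_{t_q<t}e^{-\gamma(t-t_q)/2}\,d\nu_i\le2/\gamma$. If (9) holds at level $\ell$, then Cauchy–Schwarz, Jensen and (8) give

$$\frac1N\sum_i\mathbb E\Big(\int_{t_q<t}\mathbb E[F_i^\ell-F_i^*\mid\mathcal G]\,d\nu_i\Big)^2\le\frac2\gamma\int_0^te^{\gamma(t-s)/2}\phi_\ell(s)\,ds\le\frac{4\phi_\ell(t)}{\gamma^2}. \tag{11}$$

Now suppose (9) holds below level $n$, and take $F=\Gamma$. Given $\mathcal G$, the sum in (4) runs over independently marked Poisson processes. Its mean telescopes:

$$\mathbb E[\tilde S_n(i,t)\mid\mathcal G]=\sum_{\ell=1}^{n-1}\int_{t_q<t}\mathbb E[F_i^\ell-F_i^{\ell-1}\mid\mathcal G]\,d\nu_i=\int_{t_q<t}\mathbb E[F_i^{n-1}\mid\mathcal G]\,d\nu_i .$$

Its conditional variance is

$$\sum_{\ell=1}^{n-1}2^{\ell-n}\int_{t_q<t}\mathbb E\big[(F_i^\ell-F_i^{\ell-1})^2\mid\mathcal G\big]\,d\nu_i .$$

Also $S_i(t)=\int_{t_q<t}F_i^*\,d\nu_i$. Combining (11), (10) and (7), and then using (6), yields

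$$\bar u_n(t)\le\frac{4\phi_{n-1}(t)}{\gamma^2}+\frac6\gamma\sum_{\ell=1}^{n-1}2^{\ell-n}\phi_\ell(t)+2\cdot2^{-n}\le\Big(\frac8{\gamma^2}+\frac14+\frac12\Big)\phi_n(t).$$

Since $\gamma\ge6$, this proves (9).

**Step 4: the roots.** Take $F=O$. The same telescoping gives

$$\mathbb E[\widehat Y\mid\mathcal G]-Y=\frac1N\sum_i\int\mathbb E[F_i^K-F_i^*\mid\mathcal G]\,d\nu_i .$$

By Jensen and (11), the second moment of this conditional bias is at most $4\phi_K(\kappa)/\gamma^2\le\frac49 2^{-K}\Lambda$. By (10) and (6),

$$\mathbb E\operatorname{Var}(\widehat Y\mid\mathcal G)\le\sum_{\ell=1}^K\frac{2^\ell}{\mu}\cdot\frac{6\phi_\ell(\kappa)}{\gamma}\le\frac{z\Lambda}{\mu}\le\frac{5\Lambda^2}{m}.$$

As $2^K\ge m$, each arm has mean squared error at most $(5+\frac49)\Lambda^2/m$. Each arm also has bias at most $\frac23\sqrt{2^{-K}\Lambda}$. The triangle inequality over the two arms gives both stated bounds. ∎

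### A.2 Conventions for the Lower Bounds

In each proof we select one arm $E$, depending on the law of the design, and prescribe $e^E$. The other arm has responses identically $0$ if $E=T$, and identically $1$ if $E=C$. Thus $e^T\ge e^C$, and estimating the GTE is equivalent to estimating

$$Y=Y^E=\frac1N\sum_iS_i(H).$$

The only unknowns will be bits $\theta_j$ held by certain *input* sellers. The platform sees $\theta_j$ exactly when $j$ is in arm $E$.

We use the following gadget. Let $U$ and $U'$ be disjoint sets of sellers of equal size, and let $\psi:\mathbb R\to[0,1]$ be non-decreasing and 1-Lipschitz. We say that $U'$ *reads* $U$ *through* $\psi$ during a time window if:

- each list $(j,i)$ with $j\in U$ and $i\in U'$ arrives at rate $1/|U|$;
- on these lists, $j$ has score $1-\psi(S_j)$ and response $0$;
- on these lists, $i$ has score $1$ and response $1$.

Every seller involved is a candidate at rate $1$. Over a window of length $h$, the states in $U$ do not change, and each state in $U'$ increases by $h|U|^{-1}\sum_{j\in U}\psi(S_j)$. We write $\psi_0(s)=\min\{1,s_+\}$.

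### A.3 Proof of Theorem 2

We first show that every assignment hides most blocks of inputs from one of the arms. We then pass one bit from each block through many rounds of pacing. Each round shrinks the observable evidence by more than it shrinks the effect.

**Parameters.** Set

$$k=\Big\lfloor\frac{\sqrt{\kappa\log N}}{200}\Big\rfloor,\quad h=\frac{\kappa}{16(k+2)},\quad D=\Big\lceil\frac{100}h\Big\rceil,\quad G=5^D,\quad B=G^4,$$

$$w=4\lceil\log_2N\rceil,\qquad d_0=\lceil N^{1/3}\rceil,\qquad d=2wd_0 .$$

Let $n$ be the largest multiple of $B^{k-1}$ with $(2k+3)nd\le N$, and let $M=\lceil3n\log n/d_0\rceil$.

Since $kD=(1+o(1))(\log N)/25$, we have $G^k\le N^{1/15}$ for large $N$. Also $n=N^{2/3+o(1)}$ and $M=N^{1/3+o(1)}$. For large $N$ it follows that

$$h\le1,\qquad 4w\le G,\qquad B^k\le d,\qquad G^{2k}\le\sqrt M,\qquad \frac{nd}N\ge\frac1{4k+6}. \tag{12}$$

**Step 1: few blocks are visible.** There is a $d_0$-regular bipartite multigraph on $n+n$ vertices in which any $M$ left vertices and any $M$ right vertices span an edge. Indeed, a union of $d_0$ independent uniform perfect matchings fails this property with probability at most $n^{2M}(1-M/n)^{Md_0}<1$.

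Place $2w$ input sellers on each edge. The *block* of a vertex consists of the $d$ inputs on its edges. Call a block *visible* to an arm if fewer than $w$ of its sellers lie outside that arm.

On each edge, at least $w$ sellers lie outside the treatment arm or at least $w$ lie outside the control arm. So no edge joins a left block visible to $T$ and a right block visible to $C$. One of these two families therefore has fewer than $M$ members.

Consequently, for every design there are an arm $E$ and a side such that, with probability at least $1/2$, fewer than $M$ blocks on that side are visible to $E$. We select this arm and this side. The $n$ blocks on the selected side partition the inputs.

**Step 2: the other blocks hide a bit.** For $\theta\in\{0,1\}^d$, let $\Sigma=\sum_j\theta_j$. Give $\theta$ the weight $\binom{w}{\Sigma-s_0}$, where $s_0=(d-w)/2$. Let $\rho_+$ and $\rho_-$ be the normalized restrictions of these weights to even and odd $\Sigma$.

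Under both laws $|\Sigma-d/2|\le w/2$. Both are invariant under $\theta\mapsto1-\theta$, so both have $\mathbb E\Sigma=d/2$.

**Lemma 1.** *The marginals of $\rho_+$ and $\rho_-$ on any $d-w$ coordinates are within total variation $2(d+1)(w+1)2^{-w}$.*

*Proof.* Let $m_\pm$ be the unnormalized marginals. At a pattern with sum $t$,

$$|m_+-m_-|=\Big|\sum_u(-1)^u\binom wu\binom{w}{t+u-s_0}\Big|.$$

The sum is a coefficient of $(x-1)^w(x+1)^w=(x^2-1)^w$, so its absolute value is at most $2^w$. There are $2^{d-w}$ patterns, and hence $\|m_+-m_-\|_1\le2^d$. On the other hand,

$$\|m_+\|_1+\|m_-\|_1\ge\binom d{d/2}\binom w{w/2}\ge\frac{2^{d+w}}{(d+1)(w+1)} .$$

The total variation between the normalized measures is at most $\|m_+-m_-\|_1/\max_\pm\|m_\pm\|_1$. ∎

**Step 3: a hierarchy of priors.** Let $\xi_1,\dots,\xi_D$ be independent digits taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $\eta_\ell=2\xi_\ell^2-1\in\{\pm1\}$, and define

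$$x=\sum_{\ell=1}^D5^{-\ell}\xi_\ell,\qquad f(x)=\frac x2+\frac1{10}\sum_{\ell=1}^D5^{-\ell}\eta_\ell,\qquad \tilde g=\frac{10}D\sum_{\ell=1}^D5^\ell\eta_\ell .$$

Suppose two digit strings first differ at position $\ell$. Then $|x-x'|\ge5^{-\ell}/2$, while the sums $\sum_p5^{-p}\eta_p$ differ by at most $\frac52 5^{-\ell}\le5|x-x'|$. Thus $f$ is well defined, non-decreasing and 1-Lipschitz. Extend it to $\mathbb R$ by linear interpolation and constant tails.

We have $|x|\le1/4$, $|f|\le1/2$ and $|\tilde g|\le G/2$. Since $\mathbb E\eta_\ell=\mathbb E[\eta_\ell\xi_\ell]=0$,

$$\mathbb E\tilde g=\mathbb Ex=\mathbb E[\tilde gx]=0,\qquad \mathbb E[\tilde gf(x)]=1. \tag{13}$$

Call the blocks *units of layer 1*. For $2\le a\le k$, group the units of layer $a-1$ into units of layer $a$, with $B$ children each.

For a layer-$a$ unit we now define a law $P_0^a$ on its inputs and on auxiliary digits. We also define a function $X$ of its inputs and a random variable $g_a$, such that

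$$|X|\le1,\qquad |g_a|\le G,\qquad \mathbb E_0X=\mathbb E_0g_a=0,\qquad \mathbb E_0[g_aX]=1. \tag{14}$$

For $|y|\le1/G$, the measure $P_y^a=(1+yg_a)P_0^a$ is then a probability law under which $\mathbb E_yX=y$.

For $a=1$, draw a uniform sign $b$ and then draw the block from $\rho_b$. Put

$$X=\frac{\lfloor\Sigma/2\rfloor-(d-1)/4}{w},\qquad g_1=4wb .$$

Then $\mathbb E[X\mid b]=b/(4w)$, and (14) holds.

For $a\ge2$, draw fresh digits, with value $x$. Then draw the $B$ children independently from $P^{a-1}_{x/G}$. Let $\bar X$ be the average of the children's values of $X$, and put

$$X=f(G\bar X)-\mathbb E_0f(G\bar X).$$

Given the digits, $G\bar X$ has mean $x$ and variance at most $G^2/B=G^{-2}$. By (13), the number $\lambda_a=\mathbb E_0[\tilde gX]$ satisfies $|\lambda_a-1|\le(G/2)G^{-1}=1/2$. So $g_a=\tilde g/\lambda_a$ satisfies (14).

**Step 4: the marketplace.** Use $k+2$ windows of length $h$, numbered $0,\dots,k+1$. Then $H=\kappa/16$.

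Build the same hierarchy of units on both sides of the graph. On each side add a single unit of layer $k+1$, whose children are all the layer-$k$ units. Give every unit its own new sellers, as many as there are inputs beneath it. This uses $(2k+3)nd\le N$ sellers, and the rest receive no traffic.

In window $0$, each input is the sole candidate at rate $1$, with score $1$ and response $\theta_j$. In window $1$, the sellers of each layer-1 unit read its block through $\psi_0$. They reach the state $h^2\Sigma/d$.

Put $\beta_1=h^2/d$ and $\beta_a=h\beta_{a-1}/G$. In window $a+1$, for $1\le a\le k$, the sellers of each layer-$(a+1)$ unit read the sellers of its children. They read through a function $\psi_a$ that sends a child's state to $\frac12+\beta_aX$. They therefore reach the state

$$h\big(\tfrac12+\beta_a\bar X\big). \tag{15}$$

Such a function $\psi_a$ exists. For $a=1$, increasing $\Sigma$ by one raises the state by $h^2/d$ and raises $\beta_1X$ by $0$ or $\beta_1/w$. For $a\ge2$, the slope of $\beta_aX$ as a function of the state lies between $0$ and $\beta_aG/(h\beta_{a-1})=1$. In both cases we extend from the attainable states by linear interpolation and constant tails.

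The resulting marketplace is simple and does not depend on the design. We use the responses just described for the inputs and on the selected side. The new sellers on the other side have response $0$.

For $|y|\le1/G$, let $\Pi_y$ be the prior that draws the $n/B^{k-1}$ layer-$k$ units independently from $P_y^k$.

Under $P_y^a$, the expected total state in each of the layers $0,\dots,a$ does not depend on $y$, where layer $0$ means the inputs. For $a=1$ this follows from $\mathbb E\Sigma=d/2$. For $a\ge2$ it follows by induction for the lower layers. For layer $a$ itself it follows from (15), since $\mathbb E_y\bar X=\mathbb E_yx/G=0$ by (13).

Only layer $k+1$ therefore has a mean that depends on $y$, and

$$\mathbb E_{\Pi_y}Y-\mathbb E_{\Pi_0}Y=\frac{nd}N\,h\beta_ky. \tag{16}$$

Moreover, $Y$ is an average of $n/B^{k-1}$ independent terms, one for each layer-$k$ unit. Each term is $nd/N$ times a sum of $k+2$ quantities: the unit's average states in layers $0,\dots,k$, and $h(\frac12+\beta_kX)$. Each quantity lies in a fixed interval of length at most $w/d$. Hence

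$$\operatorname{Var}_{\Pi_y}Y\le\frac{w^2B^{k-1}}{d^2n}\le\frac{w^2}{nd}. \tag{17}$$

**Step 5: information decays through the layers.** Fix a set of fewer than $M$ visible blocks. For a unit $v$ in layer $a\le k$, let $\mathcal B_v$ be the vector of signs $b$ of the visible blocks beneath it. Put

$$Z_v=\mathbb E_0[g_a\mid\mathcal B_v],\qquad V_v=\mathbb E_0Z_v^2 .$$

The law of $\mathcal B_v$ under $P_y^a$ has density $1+yZ_v$ with respect to its law under $P_0^a$. In layer 1, $V_v=16w^2$ for a visible block and $V_v=0$ otherwise.

**Lemma 2.** *For a unit $v$ in layer $2\le a\le k$, with children $c$,*

$$V_v\le\Big(\frac{50}{DG}\Big)^2\sum_cV_c .$$

*Proof.* Put $V=G^{-2}\sum_cV_c$. Given the digits of $v$, the vector $\mathcal B_v$ has a law $Q_x$ with density $\prod_c(1+xZ_c/G)$ with respect to the product of the children's laws under $P_0^{a-1}$. If $V=0$, this law does not depend on $x$ and $V_v=0$. So assume $V>0$.

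Fix $\ell$ and condition on all digits except $\xi_\ell$. Write $x=x_0+s\xi_\ell$ with $s=5^{-\ell}$. Then

$$\frac{dQ_{x_0\pm s}}{dQ_{x_0}}=\prod_c(1\pm sU_c),\qquad U_c=\frac{Z_c/G}{1+x_0Z_c/G}.$$

Under $Q_{x_0}$ the variables $U_c$ are independent and centered, and $\sum_c\mathbb EU_c^2\le4V/3$.

The conditional mean of $\eta_\ell$, given also $\mathcal B_v$, is

$$\frac{Q_{x_0+s}+Q_{x_0-s}-2Q_{x_0}}{Q_{x_0+s}+Q_{x_0-s}+2Q_{x_0}},$$

and the law of $\mathcal B_v$ is one quarter of the denominator. The second moment of this conditional mean is therefore at most

$$\frac18\,\mathbb E_{Q_{x_0}}\Big(\prod_c(1+sU_c)+\prod_c(1-sU_c)-2\Big)^2
=\frac12\sum_{\substack{A\neq\emptyset\\|A|\text{ even}}}\prod_{c\in A}s^2\,\mathbb EU_c^2
\le\frac{\cosh(4s^2V/3)-1}2 .$$

When $s^2V\le1$, the right side is at most $(s^2V)^2$. The second moment is also always at most $1$. By Jensen's inequality,

$$\big\|\mathbb E_0[\eta_\ell\mid\mathcal B_v]\big\|_2\le\min\{1,25^{-\ell}V\}.$$

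Since $\lambda_a\ge1/2$, summing two geometric series gives

$$\sqrt{V_v}\le\frac{20}D\sum_{\ell=1}^D5^\ell\min\{1,25^{-\ell}V\}
=\frac{20\sqrt V}D\sum_{\ell=1}^D\min\Big\{\frac{5^\ell}{\sqrt V},\frac{\sqrt V}{5^\ell}\Big\}\le\frac{50\sqrt V}D .\qquad∎$$

By Lemma 2, the sum of $V_v$ over layer $k$ is at most

$$V_*=16w^2M\Big(\frac{50}{DG}\Big)^{2(k-1)}.$$

Set $y=1/(2\sqrt{V_*})$. This choice does not depend on which blocks are visible, and $y\le1/G$ by (12) and $D\le G$. The $\chi^2$-divergence between the laws of the visible signs under $\Pi_y$ and $\Pi_0$ is

$$\prod_{v\text{ in layer }k}(1+y^2V_v)-1\le e^{1/4}-1 .$$

Their total variation is therefore less than $0.27$.

**Step 6: conclusion.** Condition on the design's randomness, within the event of Step 1. Given all the signs, the blocks are independent with laws $\rho_b$ under either prior.

Replace the observed part of each non-visible block by an independent draw from its $\rho_+$ marginal. By Lemma 1, this changes the law of the data by at most $2n(d+1)(w+1)2^{-w}=o(1)$ in total variation. After the replacement, the data are generated from the visible signs by the same kernel under both priors. So the two laws of the data are within total variation $1/3$ for large $N$.

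By (16), the prior means of $Y$ differ by

$$\delta=\frac{nd}N\cdot\frac{h^3(hD/50)^{k-1}}{8wd\sqrt M}.$$

Here $hD/50\ge2$ and $d\sqrt M\le\sqrt{8wN\log N}$. Hence $\delta\ge2^kN^{-1/2}(\log N)^{-O(1)}$. By (17), the standard deviation of $Y$ under either prior is at most $N^{-1/2}(\log N)^{O(1)}=o(\delta)$.

Choose one of the two priors by a fair coin. Any estimate falls on the wrong side of the midpoint of the two means with probability at least $1/3$. Meanwhile $Y$ is within $\delta/4$ of its mean with probability $1-o(1)$. So the error is at least $\delta/4$ with conditional probability at least $1/4$.

The event of Step 1 has probability at least $1/2$, so the worst-case error is at least $\delta/32$. Since $(\log2)/200>1/300$, the theorem follows for large $N$. ∎

### A.4 Proof of Theorem 3

Put $d=64\lceil\log_2N\rceil^2$ and $n=\lfloor N/(3d)\rfloor$.

Marcus et al. (2018) prove that, for every $n$ and every $d\ge3$, there is a $d$-regular bipartite multigraph on $n+n$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$. Such a graph is connected. By the expander mixing lemma, a set of $u$ vertices spans at most

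$$\frac{du^2}{4n}+\sqrt d\,u \tag{18}$$

edges.

**The marketplace.** Place one input seller on each edge. The block of a vertex is the set of its $d$ edges. Give each vertex $d$ further sellers, called its followers. The remaining sellers receive no traffic. There are three windows of length $1$, so the load is $48$.

- In the first window, each input is the sole candidate at rate $1$, with score $1$ and response $\theta_j$.
- In the second, the followers of each vertex read its block through $\psi_0$.
- In the third, each follower is the sole candidate at rate $1$, with score $\psi_0(\frac12-S)$ and response $1$.

Let $\Sigma_v$ be the sum of the bits in the block of $v$. Solving the dynamics gives

$$NY=3\sum_j\theta_j+(1-e^{-1})\sum_v\big(d/2-\Sigma_v\big)_+ . \tag{19}$$

**Lemma 3.** *Let $\mathcal V$ be a set of vertices on one side, and let $E$ be an arm. Suppose that, with probability at least $1/4$, no block of $\mathcal V$ lies entirely in arm $E$. Then every estimator has worst-case error at least $|\mathcal V|/(64N\sqrt d)$.*

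*Proof.* Consider two priors. Under the first, $\theta$ is uniform subject to $\Sigma_v$ being even for all $v\in\mathcal V$. Under the second, these sums are all odd. The blocks of $\mathcal V$ are disjoint. Hence any set of bits that contains no whole block of $\mathcal V$ is uniform under both priors.

On the stated event, the data therefore have the same law under both priors. Since the graph is connected and $n\ge2$, distinct vertices have distinct blocks. So only the terms with $v\in\mathcal V$ in (19) have different means.

For each such $v$, the difference in the mean of $(d/2-\Sigma_v)_+$ is

$$2^{1-d}\sum_s(-1)^s\binom ds\big(d/2-s\big)_+ .$$

The sum is the coefficient of $x^{d/2-1}$ in $(1-x)^d(1-x)^{-2}$. The difference thus has absolute value $2^{1-d}\binom{d-2}{d/2-1}\ge1/(4\sqrt d)$, with the same sign for all $v$.

The prior means of $Y$ therefore differ by at least $|\mathcal V|/(8N\sqrt d)$. On the stated event, the average of the two expected absolute errors is at least half of this. ∎

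**Part 1.** Suppose first that some cluster contains more than $n$ inputs. It lies outside some arm $E$ with probability at least $1/2$. Compare $\theta\equiv0$ with the indicator of that cluster's inputs. By (19), $Y$ changes by at least $n/N$. The worst-case error is then at least $n/(4N)\ge1/(24d)$.

Now suppose that every cluster contains at most $n$ inputs. A cluster with $p\ge1$ inputs touches at least $p/(2\sqrt d)$ vertices. Otherwise (18) would give $p<p^2/(16n)+p/2$, which is impossible for $p\le n$.

Let $c(v)$ be the number of clusters that meet the block of $v$. Summing over clusters gives $\sum_vc(v)\ge n\sqrt d/2$. Vertices with $c(v)<\sqrt d/8$ contribute at most $n\sqrt d/4$, and always $c(v)\le d$. Hence at least $n/(4\sqrt d)$ vertices have $c(v)\ge\sqrt d/8\ge\log_2N$.

For such a vertex, independence of the clusters gives

$$\mathbb P(\text{block lies in arm }T)\,\mathbb P(\text{block lies in arm }C)\le4^{-c(v)}\le N^{-2}.$$

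So one of the two probabilities is at most $1/N$. By the pigeonhole principle, there are an arm $E$ and a set $\mathcal V$ of at least $n/(16\sqrt d)$ vertices on one side, each of whose blocks lies in $E$ with probability at most $1/N$.

A union bound shows that Lemma 3 applies. It gives worst-case error at least $n/(1024Nd)\ge1/(6144d^2)$, which is of order $(\log N)^{-4}$.

**Part 2.** Some arm $E$ has at most $N/2$ sellers with probability at least $1/2$. Relabel the sellers of the marketplace uniformly at random. Given such an assignment, each block lies in $E$ with probability at most $2^{-d}$.

For some fixed relabeling, the probability that no left block lies in $E$ is therefore at least $\frac12(1-n2^{-d})\ge\frac14$. Lemma 3, applied to all left vertices, gives worst-case error at least $1/(384d^{3/2})$. ∎

### A.5 Proof of Proposition 1

Let $H=\kappa/16\ge4\log N$. On $[0,1)$, seller 1 is the sole candidate at rate $1$, with score $1$ and response $\theta\in\{0,1\}$.

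On $[1,H]$, each list $(j,i)$ with $j\ne i$ arrives at rate $1/(N-1)$. The first seller has score $1-\psi_0(S_j)$ and response $0$. The second has score $1$ and response $1$. This marketplace is simple, and for $t\ge1$,

$$\frac{dS_i}{dt}=\frac1{N-1}\sum_{j\ne i}\psi_0(S_j).$$

If $\theta=0$, all states remain $0$ and $Y=0$.

If $\theta=1$, then $S_1\ge1$ from time $1$ onward. The other sellers share a state $s$, which satisfies $s(1)=0$ and $s'=(1+(N-2)s)/(N-1)$ until it reaches $1$. This happens at time

$$1+\frac{N-1}{N-2}\log(N-1)\le1+2\log N .$$

Afterwards all states grow at rate $1$. Hence $Y\ge H-2\log N\ge H/2$.

Seller 1 lies outside some arm $E$ with probability at least $1/2$. On that event the two values of $\theta$ give the same data. The worst-case error is therefore at least $H/8=\kappa/128$. ∎
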